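# Which Function Classes Have a Determinant? Order-Independent Information Gain under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the uncertainty estimator $D^2$ of a function class has a determinant, meaning that the information gain $\sum_t\log(1+D_t^2)$ of a dataset does not depend on its order. We first treat convex action sets with affine rewards, which include every class once actions may be randomized. A determinant exists exactly when the class has constant width in a Hilbert space. This rigidity is robust: if reordering changes the gain by at most a factor $\rho$, then the width of an $n$-dimensional linear model with an arbitrary parameter set is within $3\rho\log_2(2n)$ of a Euclidean norm.

On general action sets new determinants appear. They include all normalized multi-affine stable polynomials with nonnegative coefficients, and each has a Lorentzian homogenization. Finally, with eluder dimension $d$, the gain over $T$ rounds is $O(\rho d\log T)$, while its worst case over all classes is $\Theta(d\log^2(T/d))$. This gives the exact worst-case order of the communication cost of a recent asynchronous multi-agent protocol.

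## 1 Introduction

In linear bandits and linear MDPs, one number records what a dataset has taught the learner: the determinant of the regularized Gram matrix. Each observation multiplies it by one plus the squared uncertainty of that observation. It is especially useful in asynchronous learning, where data reach the server in a different order from the one in which they were collected.

Anonymous [2024] extends asynchronous multi-agent learning to classes of bounded eluder dimension. That paper replaces elliptical uncertainty by an estimator $D^2$ and identifies the absence of a determinant as a main difficulty. Its communication bound exceeds the linear one by a factor $(1+M\alpha)\log T$, where $M$ is the number of agents and $\alpha$ the switching threshold.

The rule "multiply by $1+D^2$" makes sense for any class, however. It defines a determinant whenever the product is independent of the order. We ask **which classes have a determinant, and what it costs to lack one.**

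Our contributions are as follows.

- **Rigidity.** For convex action sets and affine rewards, determinants belong exactly to the classes of constant width in a Hilbert space (Theorem 4.1).
- **Robustness.** Approximate order independence forces approximately Euclidean width. For convex classes the converse holds too (Theorem 4.3).
- **Nonlinear determinants.** On general finite action sets we characterize determinants by a convexity property, and place them between stable and Lorentzian polynomials (Theorem 5.1). Some come from no real or complex kernel.
- **The cost.** The known $d\log^2T$ potential bound is optimal, and one logarithm disappears when order dependence is bounded (Theorem 5.4). In the protocol above, the extra logarithm is real and the extra factor $1+M\alpha$ is not (Theorem 5.5).

**Notation.** A *weight* is a finitely supported function $w:\mathcal A\to[0,\infty)$. The unit weight at $x$ is $e_x$, and $\|g\|_w^2=\sum_xw(x)g(x)^2$. We write $w^S=\prod_{x\in S}w(x)$, and $|\cdot|$ for Euclidean norms.

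## 2 Related Work

### 2.1 Multi-Agent Bandits and RL

Switching policies when a determinant doubles goes back to Abbasi-Yadkori et al. [2011]. He et al. [2022] and Min et al. [2023] use determinants to trigger asynchronous communication. Zhao et al. [2024] and Anonymous [2024] use sums of $D^2$ instead. Table 1 compares the bounds.

| Class | Information gain | Communication rounds |
|---|---|---|
| Linear [He et al., 2022] | $O(d\log T)$ | $O((M+1/\alpha)\,d\log T)$ |
| General [Anonymous, 2024] | $O(d\log^2T)$ | $O((1+M\alpha)(M+1/\alpha)\,d\log^2T)$ |
| Order ratio $\rho$ (here) | $O(\rho d\log T)$ | $O((M+1/\alpha)\,\rho d\log T)$ |
| General (here) | $\Theta(d\log^2(T/d))$ | $O((M+1/\alpha)\,d\log^2(T/d))$ |

Table 1: Worst-case bounds, with $d$ the linear or eluder dimension. The last communication bound is tight for $\sqrt{d/T}\le\alpha\le1/M$.

### 2.2 General Function Approximation

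The eluder dimension is due to Russo and Van Roy [2013]. Huang et al. [2021] relate it to information gain for kernels. Bounds on sums of $D^2$ or of sensitivities with two logarithms appear in Wang et al. [2020], Ye et al. [2023] and Pedramfar and Ravanbakhsh [2026]. We know of no matching lower bound. Our example uses saturating functions, in the spirit of the sensitivity lower bound for the Tukey loss of Musco et al. [2022].

### 2.3 Normed Spaces and Polynomials

It is classical that a symmetric duality map forces an inner product [Amir, 1986], and we use that argument locally. The dyadic summation in Theorem 4.3 comes from the theory of weak Hilbert spaces [Pisier, 1988]. What is new is the derivation of these geometric properties from the reordering of data.

We also use the theories of stable and Lorentzian polynomials [Borcea et al., 2009; Brändén and Huh, 2020]. Convex regions bounded by multi-affine polynomials that are not stable were studied by Lin [2023]. Example 5.2 is related to the 1-means sensitivity formula of Tremblay et al. [2019].

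## 3 Preliminaries

### 3.1 Uncertainty, Gain and Determinants

Let $\mathcal G$ be a nonempty, uniformly bounded set of real functions on an action set $\mathcal A$. For $\lambda>0$ and a finite sequence of actions $Z$, put
$$D^2_\lambda(x;Z)=\sup_{g\in\mathcal G}\frac{g(x)^2}{\lambda+\sum_{z\in Z}g(z)^2}.$$
The estimator of Anonymous [2024] has $\mathcal G=\mathcal F-\mathcal F$, the set of differences of a class $\mathcal F$. The *centered* estimator has $\mathcal G=\mathcal F-f^*$ for a fixed $f^*$.

The *gain* of a sequence is
$$G_\lambda(x_{1:T})=\sum_{t=1}^T\log\big(1+D^2_\lambda(x_t;x_{1:t-1})\big),$$
and $\Gamma_{\lambda,T}$ is its supremum over sequences of length $T$.

**Definition 3.1.** The *order ratio* $\rho\in[1,\infty]$ is the least number such that $G_\lambda(Z)\le\rho\,G_\lambda(Z')$ for every $\lambda>0$, every sequence $Z$ and every rearrangement $Z'$ of $Z$.

Weights let us treat all $\lambda$ at once. Define
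$$R_x(w)=\sup_{g\in\mathcal G}\frac{g(x)^2}{1+\|g\|_w^2}.$$
With $c=\sup_{g,x}g(x)^2$, the definition gives, for weights $w,u$ and $t\ge0$,
$$R_x(w+te_x)=\frac{R_x(w)}{1+tR_x(w)},\tag{1}$$
$$R_x(w+u)\le R_x(w)\le\Big(1+c\sum_yu(y)\Big)R_x(w+u).\tag{2}$$
The gain of a weighted sequence $(x_i,t_i)_i$ is $\sum_i\log\big(1+t_iR_{x_i}(\sum_{j<i}t_je_{x_j})\big)$.

**Definition 3.2.** A *determinant* of $\mathcal G$ is a function $\Delta$ on weights such that $\Delta(0)=1$ and
$$\Delta(w+te_x)=\Delta(w)\big(1+tR_x(w)\big)\quad\text{for all }w,\ x,\ t\ge0.$$

**Lemma 3.3.** *Rearranging a weighted sequence changes its gain by a factor of at most $\rho$. A determinant exists if and only if $\rho=1$. On every finite set of actions it is a multi-affine polynomial, and $R_x=\partial_x\Delta/\Delta$.*

*Proof.* The gain $G_\lambda$ is the weighted gain with all weights equal to $1/\lambda$. By (1), splitting a term into consecutive copies preserves the gain. This proves the first claim for rational weights, and (2) extends it by continuity.

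If $\rho=1$, the gain depends only on the total weight function, and its exponential is a determinant. The converse follows by telescoping. The last claim holds because $\Delta$ is affine in each variable. ∎

### 3.2 Eluder Dimension

A sequence is *$\epsilon$-independent* if each term $x_t$ has a witness $g\in\mathcal F-\mathcal F$ with
$$\sum_{s<t}g(x_s)^2\le\epsilon^2<g(x_t)^2.$$
The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence that is $\epsilon'$-independent for some $\epsilon'>\epsilon$.

### 3.3 Communication Protocol

We use only the following features of the protocol of Anonymous [2024]. In each round one of $M$ agents plays an action from a given decision set. Each agent holds a normalized bonus $b$ with
$$D_\lambda(\cdot;Z)\le b\le C_{\mathcal B}D_\lambda(\cdot;Z),$$
where $Z$ is the server's dataset just after that agent's last upload, and is empty at first. Once the sum of $b^2$ over its unsent actions reaches $\alpha$, the agent uploads them and receives a new bonus. This is one communication round.

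### 3.4 Stable and Lorentzian Polynomials

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. A homogeneous polynomial of degree $r$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each partial derivative of order $r-2$ has a Hessian with at most one positive eigenvalue [Brändén and Huh, 2020, Theorem 2.25].

## 4 Convex Action Sets

### 4.1 Exact Determinants

For a finitely supported signed measure $\nu$ on $\mathcal A$, let
$$W(\nu)=\sup_{g\in\mathcal G}\Big|\sum_x\nu(x)g(x)\Big|.$$
When $\mathcal G=\mathcal F-\mathcal F$, this is the width of $\mathcal F$ in direction $\nu$.

**Theorem 4.1.** *Let $\mathcal A$ be convex and let every $g\in\mathcal G$ be affine. The following are equivalent.*

*(a) $\mathcal G$ has a determinant.*

*(b) There is a map $\phi$ from $\mathcal A$ to a real Hilbert space with $W(\nu)=|\sum_x\nu(x)\phi(x)|$ for all $\nu$.*

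*(c) There is a map $\phi$ from $\mathcal A$ to a real Hilbert space such that, for all $\lambda,x,Z$,*
$$D_\lambda^2(x;Z)=\phi(x)^\top\Big(\lambda I+\sum_{z\in Z}\phi(z)\phi(z)^\top\Big)^{-1}\phi(x).$$

**Remark 4.2.** Every function extends affinely to finitely supported distributions over actions. The theorem therefore applies to any class when such distributions count as actions.

Condition (b) says that $\mathcal F$ has width one in every unit direction. It need not be a ball, or even convex. The boundary of a Reuleaux triangle has the same uncertainty estimator as a disc of equal width.

### 4.2 Approximate Determinants

Now let $\mathcal A\subset\mathbb R^n$ be a convex body with the origin in its interior, and let $\mathcal G$ be a spanning set of linear functions. Then $W(x)=\sup_g|g(x)|$ is a norm. Let $\kappa$ be the least number for which some quadratic form $Q$ satisfies $W^2\le Q\le\kappa^2W^2$.

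**Theorem 4.3.** *In this setting,*
$$\kappa\le3\rho\log_2(2n).$$
*If $\mathcal G=\mathcal F-\mathcal F$ with $\mathcal F$ convex, then $\rho\le\kappa^2$, and $D_\lambda$ is within a factor $\kappa$ of one elliptical estimator on all datasets simultaneously.*

**Remark 4.4.** Suppose that, for each $\lambda$, some function of the unordered dataset has increments between $\log(1+D_\lambda^2)$ and $C\log(1+D_\lambda^2)$. Then $\rho\le C$. The theorem thus constrains every such substitute for the log-determinant.

For parameters in an $\ell_p$ ball, $\kappa=n^{|1/2-1/p|}$. For every fixed $p\ne2$, the factor $C$ must grow polynomially with $n$.

## 5 General Action Sets

### 5.1 Nonlinear Determinants

Let $\mathcal A$ be finite, and let $p(w)=\sum_{S\subseteq\mathcal A}\mu(S)w^S$ have $\mu(\varnothing)=1$ and degree $r\ge1$. Write $\ell_x=\partial_xp/p$.

**Theorem 5.1.**

*(a) The polynomial $p$ is the determinant of some $\mathcal G$ if and only if $\mu\ge0$ and there is an open convex set $\Omega\subseteq\mathbb R^{\mathcal A}$ such that, for all weights $w$, actions $x$ and $t\ge0$,*
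$$w-te_x\in\Omega\iff p(w-te_x)>0.\tag{3}$$

*(b) If $p$ is a determinant, the sets with $\mu(S)>0$ are the independent sets of a matroid, and $\sum_S\mu(S)w_0^{r-|S|}w^S$ is Lorentzian. Moreover,*
$$\Gamma_{\lambda,T}\le r\log\big(1+cT/(r\lambda)\big).$$

*(c) If $p$ is stable and $\mu\ge0$, then $p$ is the determinant of a convex set $\mathcal G$ containing $0$. If also $\ell_x(0)\le4\ell_x(w)$ whenever $w\ge0$ and $w(x)=0$, then $p$ is the determinant of a difference set $\mathcal F-\mathcal F$.*

Lorentzian polynomials of degree at most two are stable, so in those degrees every determinant is stable. This fails in degree three. The polynomial $2\prod_{i=1}^3(1+w_i)-1$ satisfies (3) with
$$\Omega=\Big\{u:\ u_i>-1,\ \prod_i(1+u_i)>\tfrac12\Big\},$$
but it has nonreal zeros on the diagonal.

**Example 5.2.** Let $\mathcal A$ be the unit sphere of any Hilbert space, and let $\mathcal G$ consist of the distance functions $x\mapsto|x-u|/2$ for $u\in\mathcal A$. This set has the determinant
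$$\Delta(w)=1+\sum_xw(x)+\frac14\sum_{\{x,y\}}w(x)w(y)|x-y|^2.$$
Its gain is at most $2\log(1+T/(2\lambda))$, whatever the dimension.

**Corollary 5.3.** *There is a class $\mathcal F$ on five actions such that $\mathcal F-\mathcal F$ has a determinant, and this determinant is not $\det(I+K\operatorname{diag}w)$ for any Hermitian matrix $K$.*

### 5.2 The Cost of Having No Determinant

In this subsection $\mathcal F$ takes values in $[0,1]$, $\mathcal G=\mathcal F-\mathcal F$, $\lambda=1$ and $T\ge3$. Write $\Gamma=\Gamma_{1,T}$.

**Theorem 5.4.** *Let $1\le d\le T$. Every class with $\dim_E(\mathcal F,1/T)\le d$ satisfies*

*(a) $\Gamma\le\rho\,\big(1+2d\log(1+T)\big)$;*

*(b) $\Gamma=O\big(d\log^2(2T/d)\big)$.*

*Conversely, there is an absolute constant $C_0$ such that:*

*(c) for all $d\ge3$ and $T\ge C_0d$, some finite class has eluder dimension at most $d$ at every scale and $\Gamma=\Omega(d\log^2(T/d))$.*

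Part (b) is essentially the known bound. We prove it in this form so that it matches (c).

**Theorem 5.5.** *The protocol of Section 3.3 uses at most*
$$(1+\Gamma)\big(M+eC_{\mathcal B}^2/\alpha\big)$$
*communication rounds. If $\sqrt{d/T}\le\alpha\le1/M$, then for the class in Theorem 5.4(c) there are decision sets on which it uses $\Omega(\alpha^{-1}d\log^2(T/d))$ rounds, for every participation order and every valid choice of bonuses.*

**Remark 5.6.** Take the choice $\alpha=1/M^2$ of Anonymous [2024], with $C_{\mathcal B}$ constant, $d\ge3$ and $T\ge C_0dM^4$. The worst-case cost is then $\Theta(M^2d\log^2(T/d))$. It drops to $O(M^2d\log T)$ whenever $\rho=O(1)$. The lower bound concerns this switching rule, and does not apply to all algorithms.

## 6 Proof Sketch

### 6.1 Rigidity

Exchanging two observations shows that each reduces the other's uncertainty at the same initial rate. On a convex action set this makes the duality map of $W$ symmetric, so $W^2$ is locally quadratic. Heavily weighted nearby observations then reveal every direction.

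For the robust statement, a norm far from Euclidean admits a long sequence of informative actions whose covariance is dominated by that of a dataset with little gain. Presenting that dataset first makes the long sequence uninformative.

### 6.2 Structure and Cost

The function $1/R_x$ is concave. Sending weights to infinity one at a time factors a determinant into $r$ concave functions, as a Cholesky factorization does. This yields the matroid and the Lorentzian property.

For the single logarithm, we append many copies of a maximal eluder sequence to the data and move them to the front. For the lower bound, we place $\log T$ scales in a class of eluder dimension at most three, each contributing a gain of order $\log T$.

## 7 Conclusions

When actions can be mixed, only Gram determinants exist. Without mixing there are many more, and they retain the matroid structure and potential bound of the linear case. In general the gain can be larger by one logarithm, and no more.

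We do not know whether the factor $\log_2(2n)$ in Theorem 4.3 can be removed. Theorem 5.1(a) concerns general sets $\mathcal G$. For difference sets on finite action sets we have necessary conditions and sufficient conditions, but no full characterization.

## A The Convex Case: Proofs of Theorems 4.1 and 4.3

### A.1 An Auxiliary Lemma

Fix finitely many actions, and identify each action $x$ with the function $g\mapsto g(x)$ on $\mathcal G$. Let $E$ be the span of these functions, with the supremum norm $W$. Members of $\mathcal G$ act linearly on $E$.

Let $\overline{\mathcal G}$ be the closure of $\mathcal G\cup-\mathcal G$ in $E^*$. It is compact and gives the same $R$ and $W$. We extend $R$ to vectors of $E$ by the same formula.

**Lemma A.1.** *Suppose $E$ has an inner product for which $\overline{\mathcal G}$ lies in the unit ball. Let $A=I+\sum_yw(y)yy^\top$ and $x\ne0$. Then $R_x(w)\le x^\top A^{-1}x$, with equality if and only if $A^{-1}x/|A^{-1}x|\in\overline{\mathcal G}$.*

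*Proof.* For $0<|g|\le1$,
$$\frac{\langle g,x\rangle^2}{1+\|g\|_w^2}\le\frac{\langle g,x\rangle^2}{g^\top Ag}\le x^\top A^{-1}x.$$
Both are equalities exactly when $|g|=1$ and $g$ is parallel to $A^{-1}x$. The supremum over $\overline{\mathcal G}$ is attained. ∎

### A.2 Proof of Theorem 4.1

Assume (b). Then $W$ is Euclidean on $E$, and $\overline{\mathcal G}$ lies in the unit ball. For a unit vector $\theta$, the equality $\max_g\langle g,\theta\rangle=1$ forces $\theta\in\overline{\mathcal G}$. Lemma A.1 gives (c). The matrix determinant lemma shows that (c) implies (a).

Now assume (a). By the parallelogram law, it suffices to show that $W$ is Euclidean on each nonzero space $E$ as above.

**Step 1: two observations.** The convex cone generated by the chosen actions has nonempty interior in $E$. Since $\mathcal A$ is convex and the functions are affine, each nonzero vector of this cone is a positive multiple of an action. Multiplying a vector by $\gamma$ has the same effect as multiplying its weight by $\gamma^2$. Hence, for $x,y$ in the cone,
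$$(1+sR_x(0))(1+tR_y(se_x))=(1+tR_y(0))(1+sR_x(te_y)).$$
The left side is affine in $t$, and the right side is affine in $s$. Both therefore equal
$$(1+sW(x)^2)(1+tW(y)^2)-st\,\sigma(x,y)$$
for a symmetric function $\sigma$. It follows that
$$R_x(te_y)=W(x)^2-\frac{t\,\sigma(x,y)}{1+tW(y)^2}.\tag{4}$$

**Step 2: a local quadratic form.** Choose an open ball $U$ in the cone so small that $W(x-y)<W(x)$ for all $x,y\in U$. Let $U'$ be the dense subset of $U$ on which $W$ is differentiable.

For $x\in U'$, exactly one $g_x\in\overline{\mathcal G}$ satisfies $g_x(x)=W(x)$, and $g_x>0$ on $U$. Danskin's theorem on derivatives of maxima gives
$$\frac{d}{dt}\Big|_{t=0+}R_x(te_y)=-W(x)^2g_x(y)^2.$$
Comparing with (4), we obtain for $x,y\in U'$
$$W(x)g_x(y)=\sqrt{\sigma(x,y)}=W(y)g_y(x).$$

Let $y$ range over a basis of $E$ contained in $U'$. The right side is linear in $x$, so $x\mapsto W(x)g_x$ is the restriction of a linear map. Thus $W(x)g_x(y)=B(x,y)$ for a symmetric bilinear form $B$.

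Put $Q(x)=B(x,x)$. By continuity, $W^2=Q$ on $U$, and for all $x,y\in U$ and $t>0$,
$$R_x(te_y)=Q(x)-\frac{tB(x,y)^2}{1+tQ(y)}=\min_{\gamma\in\mathbb R}\Big[Q(x-\gamma y)+\frac{\gamma^2}{t}\Big].\tag{5}$$

**Step 3: containment in the ball.** Take $\gamma=1$ in (5). For every $g\in\overline{\mathcal G}$,
$$g(x)^2\le\big(Q(x-y)+1/t\big)\big(1+tg(y)^2\big).$$
Large $t$ shows that $Q(x-y)\ge0$. Taking the infimum over $t$ gives
$$|g(x)|\le|g(y)|+\sqrt{Q(x-y)}.$$

If $g\ne0$, choose $y\in U$ with $g(y)\ne0$, and take $x=y\pm\epsilon v$ for small $\epsilon$. This gives $|g(v)|\le\sqrt{Q(v)}$ for every $v\in E$. So $Q\ge W^2$, the form $B$ is an inner product, and $\overline{\mathcal G}$ lies in its unit ball.

**Step 4: the whole sphere.** Fix $y\in U$ and a unit vector $\theta$ with $B(\theta,y)>0$. For large $t$, the vector
$$x=y+\frac{\theta}{tB(\theta,y)}$$
lies in $U$, and it is a positive multiple of $(I+tyy^\top)\theta$. Equation (5) is the equality case of Lemma A.1, so $\theta\in\overline{\mathcal G}$.

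By symmetry and closedness, $\overline{\mathcal G}$ contains the unit sphere. Hence $W^2=Q$ on $E$. ∎

### A.3 Proof of Theorem 4.3

We verify the hypothesis of Fact D.1. Let $\Sigma=\sum_iz_iz_i^\top$, normalized so that $\sum_iW(z_i)^2=1$, and put $S=\Sigma^{1/2}$.

Choose an orthonormal basis $v_1,\dots,v_n$ greedily: $v_k$ maximizes $W(Sv)$ over unit vectors orthogonal to $v_1,\dots,v_{k-1}$. Call the maximum $a_k$, so that $a_1\ge\dots\ge a_n$.

Choose $g_i\in\overline{\mathcal G}$ with $g_i(Sv_i)=a_i$. On the unit sphere of $\operatorname{span}(v_i,\dots,v_n)$, the linear function $v\mapsto g_i(Sv)$ is maximized at $v_i$. Therefore
$$g_i(Sv_j)=0\qquad(j>i).\tag{6}$$

Fix $k$ with $a_k>0$, and set $t=a_k^{-2}$ and $s=\sqrt{kt}$. Consider two weighted lists:

- $Y$ consists of $Sv_k,Sv_{k-1},\dots,Sv_1$, each with weight $t$;
- $Z$ consists of the $z_i$, each with weight $s$.

Since $\mathcal A$ contains a neighborhood of the origin, both are weighted lists of actions after rescaling.

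If $Y$ comes first, then by (6) each of its terms gains at least $\log(1+ta_i^2)\ge\log2$.

If $Z$ comes first, it gains at most $s\sum_iW(z_i)^2=s$. Afterwards every $g$ has squared data norm at least $s|Sg|^2\ge s\,g(Sv_i)^2$. Each term of $Y$ then gains at most $t/s$.

Lemma 3.3 now gives
$$k\log2\le\rho\,(s+kt/s)=2\rho\sqrt k/a_k,\qquad\text{so}\qquad a_k\le3\rho/\sqrt k.$$

Suppose that $\sum_jy_jy_j^\top\preceq\Sigma$. Then $y_j=Su_j$ for vectors satisfying $\sum_ju_ju_j^\top\preceq I$. Let $P_m$ project onto the span of the $v_k$ with $2^m\le k<2^{m+1}$. The greedy choice gives $W(SP_mu)\le a_{2^m}|P_mu|$, and also $\sum_j|P_mu_j|^2\le2^m$. By the triangle inequality,
$$\Big(\sum_jW(y_j)^2\Big)^{1/2}\le\sum_{0\le m\le\log_2n}a_{2^m}2^{m/2}\le3\rho\log_2(2n).$$
Fact D.1 proves the first claim.

If $\mathcal F$ is convex, then $\overline{\mathcal G}$ is the dual unit ball of $W$. Hence $\kappa^{-1}\mathcal E\subseteq\overline{\mathcal G}\subseteq\mathcal E$ for an ellipsoid $\mathcal E$, and so
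$$\kappa^{-2}R^{\mathcal E}\le R\le R^{\mathcal E}.$$
The gain for $\mathcal E$ is order independent, and $\log(1+u/\kappa^2)\ge\kappa^{-2}\log(1+u)$. Thus $\rho\le\kappa^2$. ∎

## B The General Case: Proof of Theorem 5.1

### B.1 Necessary Conditions

Let $p$ be a determinant. Write $p_S$ for its derivative in all the variables of $S$.

Suppose $p_S>0$ on the closed orthant, as holds for $S=\varnothing$, and let $x\notin S$. Comparing leading coefficients in $t$ gives
$$\frac{p_{S\cup x}(w)}{p_S(w)}=\lim_{t\to\infty}R_x(w+t\mathbf 1_S).$$
By (2), this limit is either zero for all $w$ or positive for all $w$. In the second case $p_S/p_{S\cup x}$ is concave, because $1/R_x$ is an infimum of affine functions.

By induction, every $p_S$ is identically zero or positive on the closed orthant. Hence $\mu(S)=p_S(0)\ge0$, and the family $\mathcal I=\{S:\mu(S)>0\}$ is closed under subsets.

Let $B\supseteq S$ be a maximal member of $\mathcal I$. Then $p_B$ is a positive constant. Adding the elements of $B\setminus S$ one at a time shows that
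$$p_S\text{ is a constant times a product of }|B|-|S|\text{ positive concave functions.}\tag{7}$$

Take $S=\varnothing$. Positive concave functions grow at most linearly, so $r\le|B|$. Thus all maximal members have size $r$. The same argument applies to every subset of $\mathcal A$, so $\mathcal I$ is a matroid.

For $S\in\mathcal I$, put $h=p_S$ and $m=r-|S|$. If $m\ge1$, then (7) shows that $h^{1/m}$ is concave. The tangent plane of $p^{1/r}$ at zero gives
$$p(w)^{1/r}\le1+\frac cr\sum_xw(x),$$
which proves the bound on $\Gamma_{\lambda,T}$.

The homogenization has M-convex support by Fact D.3. Its nonzero derivatives of order $r-2$ come from differentiating in some $S\in\mathcal I$ with $m\ge2$, and then $m-2$ times in $w_0$. The resulting Hessian is
$$(m-2)!\begin{pmatrix}m(m-1)h&(m-1)\nabla h^\top\\(m-1)\nabla h&\nabla^2h\end{pmatrix},$$
evaluated at $w=0$. Up to the factorial, the Schur complement of its positive corner entry is
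$$\nabla^2h-\frac{m-1}{mh}\nabla h\nabla h^\top=m\,h^{1-1/m}\,\nabla^2(h^{1/m})\preceq0.$$
The Hessian therefore has exactly one positive eigenvalue. This proves (b).

### B.2 The Characterization

For any multi-affine $p$ with $p(w)>0$, we have $p(w-te_x)=p(w)(1-t\ell_x(w))$.

Suppose $p$ is a determinant, and let
$$\Omega=\Big\{u:\ 1+\sum_xu(x)g(x)^2>0\ \text{ for all }g\in\overline{\mathcal G}\Big\}.$$
This set is convex, and it is open by compactness. It contains $w-te_x$ exactly when $tR_x(w)<1$. This is (3).

Conversely, assume $\mu\ge0$ and (3). Define the bounded set
$$\mathcal N=\big\{g\ge0:\ g(x)^2\le\ell_x(w)(1+\|g\|_w^2)\ \text{ for all }x\text{ and }w\ge0\big\}.\tag{8}$$
It contains $0$, and $R_x^{\mathcal N}\le\ell_x$.

Fix $x,w$ with $\ell_x(w)>0$. The point $v=w-e_x/\ell_x(w)$ lies on the boundary of $\Omega$. Since $0\in\Omega$, a supporting hyperplane gives a vector $q$ with
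$$1+\langle q,u\rangle>0\ \text{ on }\Omega,\qquad1+\langle q,v\rangle=0.$$
The orthant lies in $\Omega$, so $q\ge0$.

Apply the first inequality at $w'-te_y$ for all $t\ge0$ with $t\ell_y(w')<1$. This shows that $g=\sqrt q$ belongs to $\mathcal N$. The equation at $v$ says that $g$ attains $\ell_x(w)$. Hence $p$ is the determinant of $\mathcal N$, which proves (a).

### B.3 Stable Polynomials

Let $p$ be stable with $\mu\ge0$. The set given by Fact D.2 contains the closed orthant, because $p>0$ there. It satisfies (3), because $p$ is affine along coordinate rays. So $p$ is the determinant of $\mathcal N$.

We show that $\mathcal N$ is convex by an analogue of Thomson's principle for electrical networks. In (8) the variable $w(x)$ cancels. By continuity, it suffices to impose the constraint when $w(x)=0$ and $w(y)=1/u_y>0$ for $y\ne x$.

The polynomial $p^*(u)=\big(\prod_yu_y\big)p(1/u)$ is stable and has nonnegative coefficients. Write it as $u_xA+B$, where $A$ and $B$ do not involve $u_x$. When the other coordinates are positive, $A>0$ and $B/A=\ell_x(w)$.

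Over those coordinates, the convex set that Fact D.2 assigns to $p^*$ is $\{u_x>-B/A\}$. Thus $B/A$ is nonnegative and concave. It is the infimum of its tangent planes, which have nonnegative coefficients:
$$\ell_x(w)=\inf_{a\in\mathcal T_x}\Big(a_0^2+\sum_{y\ne x}\frac{a_y^2}{w(y)}\Big),$$
for a set $\mathcal T_x$ of nonnegative vectors.

For $g\ge0$, Cauchy–Schwarz and its limiting equality cases give
$$\inf_w\Big(a_0^2+\sum_{y\ne x}\frac{a_y^2}{w(y)}\Big)\Big(1+\sum_{y\ne x}w(y)g(y)^2\Big)=\Big(a_0+\sum_{y\ne x}a_yg(y)\Big)^2.$$
So $\mathcal N$ is defined by $g\ge0$ and the linear inequalities $g(x)\le a_0+\sum_{y\ne x}a_yg(y)$. It is therefore convex.

Now assume the factor-four condition, and set $\mathcal F=\frac12(\mathcal N\cup-\mathcal N)$. Then $\mathcal N\subseteq\mathcal F-\mathcal F$. The absolute value of any difference is either $(g+g')/2$ or $|g-g'|/2$, for some $g,g'\in\mathcal N$.

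The first lies in $\mathcal N$ by convexity. The square of the second at $x$ is at most $\ell_x(0)/4\le\ell_x(w)$ whenever $w(x)=0$, so it also lies in $\mathcal N$. Thus $\mathcal F-\mathcal F$ and $\mathcal N$ have the same $R$. This proves (c). ∎

### B.4 Proofs of Example 5.2 and Corollary 5.3

For a signed weight $v$, put $s=\sum_xv(x)$ and $m=\sum_xv(x)x$. Since $|x-u|^2/4=(1-\langle x,u\rangle)/2$,
$$\inf_g\Big(1+\sum_xv(x)g(x)^2\Big)=1+\frac{s-|m|}2.$$
Along the ray $v=w-te_x$, this quantity first vanishes at $t=1/R_x(w)$.

The proposed determinant equals $\big(1+\frac{s-|m|}2\big)\big(1+\frac{s+|m|}2\big)$. It is affine along the ray and vanishes at that same value of $t$. Hence $R_x=\partial_x\Delta/\Delta$, which proves the example.

Restrict the example to five orthonormal actions. This gives
$$p=1+\sum_iw_i+\tfrac12\sum_{i<j}w_iw_j,$$
which is stable because it is a quadratic determinant. Define
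$$\tilde p(w)=p(\tilde w)\prod_i(1+w_i/3),\qquad\tilde w_i=\frac{w_i}{1+w_i/3}.$$
This polynomial is multi-affine with nonnegative coefficients. It is stable because the substitution preserves the upper half-plane.

When $w_i=0$, its logarithmic derivative in $w_i$ is $\frac13+\ell_i(\tilde w)\in[\frac13,\frac43]$. By Theorem 5.1(c), it is the determinant of a difference set.

Suppose that $\tilde p=\det(I+K\operatorname{diag}w)$ with $K$ Hermitian. Then $p=\det(I+(K-I/3)\operatorname{diag}w)$. The principal minors of $K-I/3$ equal $1$ in order one, $1/2$ in order two, and $0$ in higher orders.

It is therefore the Gram matrix of five unit vectors $v_i\in\mathbb C^2$ with $|\langle v_i,v_j\rangle|^2=1/2$ for $i\ne j$. The five matrices $v_iv_i^*$ have the nonsingular Gram matrix $(I+\mathbf 1\mathbf 1^\top)/2$. But they lie in a space of dimension four, a contradiction. ∎

## C Gain and Communication: Proofs of Theorems 5.4 and 5.5

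### C.1 Upper Bounds on the Gain

**Part (a).** Let $B$ be a maximal $T^{-1/2}$-independent sequence, so $|B|\le d$. Give each of its points weight $T^2$. This list gains at most $d\log(1+T^2)$.

Let $g\in\mathcal G$. If $\sum_{z\in B}g(z)^2\le1/T$, maximality gives $g(x)^2\le1/T$ for every action $x$. Otherwise the weighted squared norm of $g$ exceeds $T$. After this list, every action therefore has squared uncertainty at most $1/T$.

Any $T$ actions placed after the list gain at most $1$ in total. Moving them in front of the list and applying Lemma 3.3 proves (a).

**Part (b).** We use the bucketing argument of Russo and Van Roy [2013]. Write $D_t^2=D_1^2(x_t;x_{1:t-1})$. If $D_t^2>2^{-j}$, there are a function $g_t\in\mathcal G$ and an index $1\le i\le j$ such that
$$2^{-i}<g_t(x_t)^2\le2^{1-i},\qquad\sum_{s<t}g_t(x_s)^2<2^{j+1-i}.$$

Fix $i$ and $j$, and distribute these rounds in order among $2^{j+1}$ buckets. Put $x_t$ into a bucket on which $g_t$ has squared norm at most $2^{-i}$. Such a bucket exists by averaging.

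Each bucket is $2^{-i/2}$-independent. For $j\le j_0=\lceil\log_2(T/d)\rceil$ this scale exceeds $1/T$, so each bucket has at most $d$ elements. Hence at most $j2^{j+1}d$ rounds have $D_t^2>2^{-j}$, and
$$\sum_tD_t^2\le T2^{-j_0}+\sum_{j=1}^{j_0}2^{1-j}\cdot j2^{j+1}d\le d+2dj_0(j_0+1).$$
Since $\log(1+u)\le u$, this proves (b). ∎

### C.2 Lower Bound on the Gain

**One block.** On the actions $\{1,\dots,J\}$, define
$$g_j(i)=\tfrac15\min(4^{-i},4^{-j}),\qquad\mathcal F_0=\{4^{-j},\ 4^{-j}+g_j:\ 1\le j\le J\},$$
where $4^{-j}$ denotes a constant function.

A difference between functions with indices $j<j'$ takes values in $[\gamma-4^{-j}/20,\ \gamma+4^{-j}/5]$, where $\gamma=4^{-j}-4^{-j'}\ge\frac34\,4^{-j}$. Its maximum is at most $19/14<\sqrt2$ times its minimum. It cannot witness independence from two or more predecessors.

Suppose $x_1,\dots,x_4$ were $\epsilon$-independent. The witnesses for $x_3$ and $x_4$ would then be $\pm g_j$ and $\pm g_{j'}$ for some $j,j'$. The first forces $4^{-x_3}/5>\epsilon$, and the second forces $4^{-j'}/5>\epsilon$. Together they give $g_{j'}(x_3)>\epsilon$, so $g_{j'}$ is not a witness for $x_4$. Thus $\mathcal F_0$ has eluder dimension at most three at every scale.

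**The class.** Let $k=\lfloor d/3\rfloor$, $X=T/k$ and $J=\lfloor\frac14\log_4X\rfloor$. Take $k$ disjoint copies of the action set. Let $\mathcal F$ consist of all functions whose restriction to each copy lies in $\mathcal F_0$. An independent sequence remains independent when restricted to one copy, so the eluder dimension is at most $3k\le d$.

**The sequence.** A *pass* plays action $i$ of each copy $4^i$ times. Its length is at most $\frac43kX^{1/4}$, so at least $\lfloor\frac34X^{3/4}\rfloor$ passes fit into $T$ rounds.

Regard $g_j$ as a difference supported on one copy. Its squared norm over one pass is
$$\frac1{25}\Big(16^{-j}\sum_{i\le j}4^i+\sum_{i>j}4^{-i}\Big)\le\frac53\cdot\frac{4^{-j}}{25}.$$

Consider a complete pass with index $m\ge X^{1/2}$. For large $C_0$ we have $m\ge75\cdot4^J$. Whenever action $j$ is played in this pass,
$$D_t^2\ge\frac{16^{-j}/25}{1+\frac53m\,4^{-j}/25}\ge\frac{4^{-j}}{2m}=:u_t.$$
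Set $u_t=0$ in all other rounds. Pass $m$ contributes $kJ/(2m)$ to $\sum_tu_t$. Therefore
$$\sum_tu_t=\Omega\big(d\log^2(T/d)\big),\qquad0\le u_t\le\sqrt{d/T}.\tag{9}$$
Since $\log(1+u)\ge u/2$ on $[0,1]$, this proves Theorem 5.4(c). ∎

### C.3 Communication Cost

**Upper bound.** Order the server's data by arrival. Let $Z_l$ be the dataset after upload $l$, and let $G_l$ be its gain. Group the uploads into epochs by the value of $\lfloor G_l\rfloor$. There are at most $1+\Gamma$ epochs.

In each epoch, at most $M$ uploads are the first by their agent. Consider any other upload $l$, and let $l'$ be that agent's previous upload. Then $G_l-G_{l'}<1$.

Adding an observation multiplies $1+\sum_zg(z)^2$ by at most $1+D^2$, for every $g$. Between $Z_{l'}$ and $Z_l$, this quantity therefore grows by a factor of at most $e$.

Let $x$ be a point of upload $l$, preceded at the server by $Z$. By (1),
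$$\log\big(1+D_1^2(x;Z)\big)\ge\frac{D_1^2(x;Z)}{1+D_1^2(x;Z)}=D_1^2\big(x;(Z,x)\big)\ge e^{-1}D_1^2(x;Z_{l'}).$$
Summing over the upload and using the switching rule gives $G_l-G_{l-1}\ge\alpha/(eC_{\mathcal B}^2)$.

Upload $l-1$ belongs to the same epoch, so these increments total less than one. Each epoch thus contains at most $M+eC_{\mathcal B}^2/\alpha$ uploads.

**Lower bound.** Present the sequence of Section C.2 through singleton decision sets. Every bonus is computed from a subset of the past data, so $b^2\ge u_t$ in round $t$. By (9), $u_t\le\alpha$.

The sum of $u_t$ over an uploaded batch is therefore less than $2\alpha$. The sum over each agent's final unsent batch is less than $\alpha$. The number of communication rounds is at least
$$\frac{\sum_tu_t-M\alpha}{2\alpha}.$$
Since $M\alpha\le1$, equation (9) proves the claim for large $C_0$. ∎

## D Technical Facts

**Fact D.1** [Lindenstrauss and Pełczyński, 1968]. Let $W$ be a norm on $\mathbb R^n$. Suppose that, for all finite families, $\sum_jy_jy_j^\top\preceq\sum_iz_iz_i^\top$ implies $\sum_jW(y_j)^2\le C^2\sum_iW(z_i)^2$. Then some quadratic form $Q$ satisfies $W^2\le Q\le C^2W^2$.

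**Fact D.2** [Gårding, 1959; Borcea et al., 2009]. Let $p\ne0$ be stable with nonnegative coefficients. There is an open convex set containing the open positive orthant, on which $p>0$ and on whose boundary $p=0$. It is the slice $w_0=1$ of the hyperbolicity cone of the homogenization of $p$.

**Fact D.3** [see Brändén and Huh, 2020]. For a matroid of rank $r$, the vectors $(r-|S|,\mathbf 1_S)$, with $S$ independent, form an M-convex set. Lorentzian polynomials of degree at most two are stable. Setting one variable of a stable polynomial to a real value gives a stable polynomial or zero.
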